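\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newenvironment{example}[1]{\par\medskip\noindent\textbf{Example #1:} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\p}{\mathbf{p}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\Large Limiting equilibria of experience-weighted attraction learning in network coordination games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
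This paper determines which action profiles are approached by the stable outcomes of experience-weighted attraction (EWA) learning in network coordination games as agents become accurate or retentive. Guo (2023) related the pure profiles of this kind to Nash equilibria by one-sided inclusions. I give a necessary and sufficient condition that covers pure and mixed profiles, arbitrary networks and heterogeneous agents, with no genericity assumption. It consists of a threshold condition for each agent and an eigenvalue test for each connected group of agents who are exactly at their thresholds. For almost all payoffs, the profiles that pass are in one-to-one correspondence with all the stable outcomes at low noise. When mis-coordination is very costly, a circle with two pure Nash equilibria can have exponentially many limiting outcomes that are not Nash equilibria. I also find the sharp noise level above which everyone comes to favour the risk-dominant action.
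\end{abstract}

\section{Introduction}

A coordination game on a network usually has many equilibria, and a model of learning is one way to decide which patterns of behaviour can last. \citet{guo} studies this question with a deterministic version of the EWA model of \citet{camerer}. Each agent has a decision accuracy $\lambda_i$, a rate of forgetting $\psi_i$ and a weight $\eta_i$ on forgone payoffs. A stable fixed point of the learning process is called a behavioural equilibrium (BE). A profile that is approached by BE as the noise levels $\psi_i/\lambda_i$ vanish is called a limiting BE.

The central result of that paper, its Proposition 3, compares pure limiting BE with Nash equilibria (NE). Let $w,z$ be the coordination payoffs and $x,y$ the mis-coordination payoffs. If $wz>xy$, every strict NE is a limiting BE, and the number of pure limiting BE weakly falls with $\pmb\eta$. If $wz<xy$, every pure limiting BE is a NE, and their number weakly rises with $\pmb\eta$. This leaves three questions. Exactly which profiles are limiting BE? Can they be mixed? Do they account for all the BE at low noise?

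I first write the dynamics as the ascent of a potential, using classical tools. Each agent compares the share of her neighbours' play that goes to an action with a threshold, and the threshold depends on her own play. Every trajectory converges, and the BE are exactly the local maximisers of the potential. The same representation replaces Guo's asymptotic result on risk dominance by an explicit and sharp bound on the noise.

I then answer the first two questions in Theorem \ref{main}, the main result. It characterises the limiting BE among all profiles and for all admissible parameters. When $wz\ge xy$ they are the pure profiles that satisfy strict threshold inequalities. When $wz<xy$ agents can remain at their thresholds, either at a pure action or while mixing. Whether they do is decided by an eigenvalue, and, if that eigenvalue is zero, by the curvature of the thresholds and the direction in which noise pushes.

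Theorem \ref{count} answers the third question positively for almost all payoffs. The mixed outcomes change the interpretation of Guo's result: when $wz<xy$, long-run play need not be close to a NE, and the total number of outcomes need not rise with $\pmb\eta$. Finally, on well-connected networks I show that the sign of $wz-xy$ separates exactly two BE from exponentially many.

\section{Literature Review}

The pure NE of network coordination games are described by cohesive sets \citep{morris}. With rare mistakes, local interaction tends to select the risk-dominant action \citep{blume,ellison}. The closest work to this paper is \citet{guo}, from which I take the model and the equilibrium concepts. The two end values of my threshold function appear in the proof of Guo's Proposition 3, along with their derivatives in $\eta_i$ and the argument that strict inequalities suffice for a pure profile. Guo's Corollary 1(1) states that strict inequalities are also necessary when $\pmb\eta=\zero$. Example 2 below shows that this needs a correction when $wz<xy$.

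Other work on EWA includes \citet{galla} on large random games, \citet{pangallo} on $2\times2$ games, and \citet{nicole} on the limits in which a large population reaches a NE. For logit dynamics in population games, \citet{cianfanelli} prove that strict NE are limits of stable fixed points and that high noise gives a globally stable one. Limits of logit equilibria are always NE, which is not so here. In the Erev--Roth model with forgone payoffs, \citet{funai} obtains mixed limits that are NE only when play is uniform. Corollary \ref{cor}(2) has a similar form.

On method, the potential is of the type introduced for neural networks by \citet{cohen} and \citet{hopfield}. When $\pmb\eta=\one$ it is, up to scale, the entropy-perturbed potential used by \citet{hofbauer}. Deducing convergence from analyticity is the argument of \citet{loj}, applied to neural networks by \citet{forti}. The isolation of stable fixed points is a familiar feature of analytic monotone systems; see, e.g., \citet{jiang}. Proposition \ref{pot} adapts these ideas to the present model. \citet{vidyasagar} describes the high-gain equilibria of neural networks for all inputs outside a null set, and Theorem \ref{count} is a counterpart of that result. Theorem \ref{main} excludes no parameters.

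Section \ref{model} describes the model. Section \ref{be} characterises the limiting BE, and Section \ref{number} counts the BE. Section \ref{end} concludes, and the longer proofs are collected in the Appendix.

\section{The Model}\label{model}

\subsection{Stage Game}
Linked agents play the following game.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
 & $C$ & $D$\\ \hline
$C$ & $z,z$ & $y,x$\\ \hline
$D$ & $x,y$ & $w,w$\\ \hline
\end{tabular}
\end{center}

\begin{assumption}\label{a1}
(payoffs): $\min\{w,z\}>\max\{x,y,0\}$.
\end{assumption}

\subsection{Networks}
The agents are $N=\{1,\dots,n\}$ with $n\ge2$. The adjacency matrix is $G$, and $d_i$ is the degree of $i$.

\begin{assumption}
(network): $G$ is undirected, connected and without loops.
\end{assumption}

A profile $\p\in[0,1]^n$ lists the frequencies with which the agents play $D$. Let $m_i(\p)=(G\p)_i/d_i$. Action $D$ is a best response for $i$ if $m_i\ge r$, and $C$ is one if $m_i\le r$, where $r=(z-x)/(w-x+z-y)\in(0,1)$.

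\subsection{Behavioural Rules}
Let $q_i$ be the attraction of $D$ minus that of $C$, and let $p_i=1/(1+e^{-\lambda_iq_i})$. With $\alpha_i(u)=u+\eta_i(1-u)$ and $\beta_i(u)=1-u+\eta_iu$, the learning rule of \citet{guo} is
\begin{equation}\label{ewa}
\dot q_i=-\psi_iq_i+d_i\alpha_i(p_i)\big(wm_i+x(1-m_i)\big)-d_i\beta_i(p_i)\big(ym_i+z(1-m_i)\big).
\end{equation}

\begin{assumption}\label{a3}
(behaviour): $\psi_i>0$, $\lambda_i>0$ and $0\le\eta_i\le1$ for all $i$.
\end{assumption}

Assumptions \ref{a1}--\ref{a3} are maintained throughout.

\subsection{Parameter Space and Notations}
Call $T_i=\psi_i/\lambda_i$ the noise level of $i$. Write $\ell(u)=\ln\frac{u}{1-u}$ and
\[
b_i=(w-x)\alpha_i+(z-y)\beta_i,\qquad \theta_i=\frac{z\beta_i-x\alpha_i}{b_i},\qquad h_i=\frac{\ell}{b_i}.
\]
The function $b_i$ is affine and positive on $[0,1]$. Collecting the terms in $m_i$ turns (\ref{ewa}) into
\begin{equation}\label{dyn}
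\dot q_i=b_i(p_i)\big[g_i(\p)-T_ih_i(p_i)\big],\qquad g_i(\p):=(G\p)_i-d_i\theta_i(p_i).
\end{equation}
I call $\theta_i$ the threshold function of $i$. The letter $c$ denotes positive constants that may change from line to line.

\begin{lemma}\label{basic}
(1) $\theta_i(0)>0$, $\theta_i(\frac12)=r$ and $\theta_i(1)<1$.\\
(2) $\theta_i'=(1-\eta_i^2)(xy-wz)/b_i^2$, and $\theta_i'(\frac12)<1$.\\
(3) $\theta_i''$ has the sign of $(1-\eta_i)(xy-wz)(z-y-w+x)$. So each $\theta_i$ is affine, strictly convex or strictly concave, and the last two kinds never occur together.\\
(4) $u(1-u)h_i'(u)$ lies between two positive constants on $(0,1)$.
\end{lemma}

\begin{proof}
We have $b_i(0)\theta_i(0)=z-\eta_ix>0$, $b_i(1)(1-\theta_i(1))=w-\eta_iy>0$ and $\alpha_i(\frac12)=\beta_i(\frac12)$, which gives (1). Differentiation gives the formula in (2), and then (3). If $\theta_i'$ is positive, it is convex, so $\theta_i'(\frac12)\le\theta_i(1)-\theta_i(0)<1$. For (4),
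\[
b_i^2h_i'=b_i(1)(1+e^{\ell}-\ell)+b_i(0)(1+e^{-\ell}+\ell).
\]
Since $1+e^t\ge2t$, this is at least half of $b_i(1)(1+e^\ell)+b_i(0)(1+e^{-\ell})=b_i(u)/(u(1-u))$. The upper bound follows from $|\ell(u)|\le1/(u(1-u))$.
\end{proof}

For $S\subseteq N$, let $G_S$ be the adjacency matrix of the subgraph induced on $S$, and let
\[
M_S(\p)=\diag\big(d_i\theta_i'(p_i)\big)_{i\in S}-G_S .
\]
An \emph{outside neighbour} of $S$ is an agent not in $S$ who is linked to a member of $S$. I use the following Perron--Frobenius facts \citep{berman} about a diagonal matrix minus $G_S$, where $S$ is connected. Its smallest eigenvalue is simple and is the only one with a positive eigenvector, the Perron vector. Every proper principal submatrix has a strictly larger smallest eigenvalue. If the matrix is positive definite, its inverse is nonnegative.

Exchanging the names of $C$ and $D$ preserves the assumptions. It replaces $\p$ by $\one-\p$ and $\theta_i(u)$ by $1-\theta_i(1-u)$. This is what ``by symmetry'' refers to below.

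\section{Behavioural Equilibrium}\label{be}

\begin{definition}
A BE is a profile whose attraction vector is an asymptotically stable fixed point of (\ref{ewa}). The set of BE is $\mathcal B$.
\end{definition}

The bracket in (\ref{dyn}) is the $i$th partial derivative of
\[
\Phi_\T(\p)=\tfrac12\p^\top G\p-\sum_i\int_0^{p_i}\big(d_i\theta_i(u)+T_ih_i(u)\big)\,du .
\]
This function is continuous on $[0,1]^n$ and analytic inside, and it tends uniformly to $\Phi_\zero$ as $\T\to\zero$. Minus its Hessian is
\[
A_\T(\p)=M_N(\p)+\diag\big(T_ih_i'(p_i)\big).
\]

\begin{proposition}\label{pot}
Every trajectory of (\ref{ewa}) converges to a fixed point. The BE are exactly the local maximisers of $\Phi_\T$ on $[0,1]^n$, and they form a finite nonempty set.
\end{proposition}

See the Appendix for the proof. Guo's Proposition 1 gives convergence from almost every initial condition. What matters most below is that even a degenerate local maximiser is a BE. In particular, $\mathcal B$ depends on $\pmb\psi$ and $\pmb\lambda$ only through $\T$, and I write $\mathcal B(\T)$.

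I begin with high noise. Suppose that $z>w>x>y$ and $w+x>z+y$, so that $C$ is efficient, $D$ is risk-dominant and $r<\frac12$. Guo's Proposition 2 says that all agents favour $D$ in every BE as the noise grows without bound. Define
\[
t_i^*=\max_{0<u<1/2}\frac{u-\theta_i(u)}{h_i(u)} .
\]
The ratio tends to $0$ from above as $u\to0$ and to $-\infty$ as $u\to\frac12$, so the maximum exists and is positive. It depends only on the payoffs and $\eta_i$.

\begin{proposition}\label{risk}
Let the payoffs be as just described, and let $G$ be any network.\\
(1) If $T_i>d_it_i^*$ for all $i$, there is a unique BE. All agents favour $D$ in it, and it attracts every trajectory.\\
(2) If the $\eta_i$ are equal and $T_i<d_it_i^*$ for all $i$, there is a BE in which all agents favour $C$.
\end{proposition}

\begin{proof}
(1) Let $u=p_i$ be the smallest coordinate of a fixed point. Then $T_ih_i(u)\ge d_i(u-\theta_i(u))$. This fails for $u=\frac12$ because $r<\frac12$, and for $u<\frac12$ because $h_i(u)<0$ and $T_i>d_it_i^*$. So $\pmb\sigma=\p-\frac12\one$ is positive. The affine function $b_i(u)(\theta_i(u)-r)$ equals $k_i(u-\frac12)$ for some constant $k_i$. The fixed point equation therefore reads
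\[
T_i\frac{\ell(\frac12+\sigma_i)}{\sigma_i}+d_ik_i=b_i(\tfrac12+\sigma_i)\,\frac{(G\pmb\sigma)_i+d_i(\frac12-r)}{\sigma_i}.
\]
The left side increases with $\sigma_i$, and $b_i$ is nonincreasing since $z-y>w-x$. Given two distinct positive solutions, label them so that $\max_j\sigma_j'/\sigma_j>1$, and let $i$ attain the maximum. Passing from $\pmb\sigma$ to $\pmb\sigma'$ raises the left side and lowers the right side, which is impossible. So the fixed point is unique, and Proposition \ref{pot} gives the rest.

(2) Let $u$ attain the common maximum $t_i^*$, and maximise $\Phi_\T$ over $[0,u]^n$. Where $p_i=u$ we have $\partial_i\Phi_\T\le(d_it_i^*-T_i)h_i(u)<0$. So every coordinate of a maximiser is below $u$, and the maximiser is a BE.
\end{proof}

I now turn to low noise. The next definition is Guo's, with mixed profiles admitted.

\begin{definition}
A profile $\p^*\in[0,1]^n$ is a limiting BE if its distance from $\mathcal B(\T)$ tends to zero as $\T\to\zero$. The set of limiting BE is $\mathcal L$.
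\end{definition}

The limit is taken in $(0,\infty)^n$, with no restriction on relative rates. It is the same as letting the vector $\pmb\psi$ tend to zero, or the vector $\pmb\lambda$ to infinity, or both.

Call $\p^*$ \emph{stationary} if $g_i(\p^*)\ge0$ whenever $p_i^*>0$, and $g_i(\p^*)\le0$ whenever $p_i^*<1$. Agent $i$ is \emph{tied} if $g_i(\p^*)=0$, that is, if $m_i=\theta_i(p_i^*)$. She is \emph{mixing} if $0<p_i^*<1$. In a stationary profile every mixing agent is tied. Write $\nu(S)$ for the smallest eigenvalue of $M_S(\p^*)$.

\begin{definition}
An upward block of $\p^*$ is a connected component of the subgraph of tied agents with $p_i^*<1$. An upward block $K$ is
\begin{itemize}
\item firm if $\nu(K)>0$, or if $\nu(K)=0$ and $\theta_i$ is strictly convex for some $i\in K$;
\item sheltered if $\nu(K)=0$ and $p_j^*\ge\frac12$ for all members and outside neighbours $j$ of $K$.
\end{itemize}
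Downward blocks, and their being firm or sheltered, are defined in the same way with ``$p_i^*>0$'', ``strictly concave'' and ``$p_j^*\le\frac12$''.
\end{definition}

\begin{theorem}\label{main}
A profile $\p^*\in[0,1]^n$ is a limiting BE if and only if it is stationary and each of its upward and downward blocks is firm or sheltered. A pure profile is a limiting BE if and only if it is a strict local maximiser of $\Phi_\zero$ on $[0,1]^n$.
\end{theorem}

See the Appendix for the proof. The intuition is as follows. If the members of an upward block all move slightly towards $D$, they pull one another further in that direction. Their thresholds also move, and rising thresholds hold them back. The eigenvalue $\nu(K)$ measures the balance of the two forces, and curvature settles an exact balance. Noise moves every agent towards $\frac12$. It therefore never pushes a sheltered block in the direction in which that block is vulnerable.

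The next corollary contains Guo's Proposition 3.

\begin{corollary}\label{cor}
(1) If $wz\ge xy$ or $\pmb\eta=\one$, the limiting BE are exactly the pure profiles in which $m_i>\theta_i(1)$ for every $D$-player and $m_i<\theta_i(0)$ for every $C$-player. If $wz\ge xy$, the set $\mathcal L$ weakly shrinks as $\pmb\eta$ rises, and it contains every strict NE.\\
(2) If $wz<xy$, every pure limiting BE is a strict NE, and the set of pure limiting BE weakly expands as $\pmb\eta$ rises. A limiting BE is a NE if and only if all its coordinates lie in $\{0,\frac12,1\}$.
\end{corollary}

This is also proved in the Appendix. Three examples show what can happen when $wz<xy$.

\begin{example}{1}
(Non-Nash outcomes.) Let $(z,w,x,y)=(3,2,-4,-6)$ and $\pmb\eta=\zero$. Then $\theta_i(u)=(3+u)/(9-3u)$, so
\[
\theta_i(0)=\tfrac13,\qquad r=\tfrac7{15},\qquad\theta_i(\tfrac35)=\tfrac12,\qquad\theta_i(1)=\tfrac23 .
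\]
Take a circle with $n=3k\ge6$ agents. Since $r<\frac12$, its only pure NE are $\zero$ and $\one$. Divide the circle into $k$ adjacent pairs separated by single agents, and give each pair an arbitrary common pure action. A single agent copies her neighbours if they agree and plays $\frac35$ otherwise.

Agents at $0$ have $m_i\le\frac3{10}<\frac13$, and agents at $1$ have $m_i\ge\frac45>\frac23$. Agents at $\frac35$ are tied and form singleton blocks with $\nu>0$. This gives $2^{n/3}$ limiting BE, of which only two are NE. With $\pmb\eta=\one$ there are just two limiting BE. So neither the Nash property nor the monotonicity in Guo's Proposition 3(2) extends from pure outcomes to all outcomes.
\end{example}

\begin{example}{2}
(Ties at pure actions.) Keep these parameters. Join two triangles by one link, and let one triangle play $C$ and the other $D$. The ends of the link have $m_i=\frac13=\theta_i(0)$ and $m_i=\frac23=\theta_i(1)$, and nobody else is tied. Each end is a firm singleton block. The profile is a limiting BE, although neither group is strictly cohesive in the sense of Guo's Corollary 1(1).
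\end{example}

\begin{example}{3}
(A sheltered block.) Let $(z,w,x,y)=(1,1,-2,-14)$ and $\pmb\eta=\zero$, so that $\theta_i(u)=(1+u)/(15-12u)$, which is strictly convex. Agents 1 and 2 are linked. Each is also linked to two members of a separate clique of eight, and these four members are distinct. Let $p_1^*=p_2^*=\frac12$, and let the clique play $C$.

Clique members have $m_i\le\frac1{16}<\theta_i(0)$. Agents 1 and 2 have $m_i=\frac16=\theta_i(\frac12)$ and $d_i\theta_i'(\frac12)=1$, so $\nu(\{1,2\})=0$. The pair is firm as an upward block. As a downward block it is sheltered but not firm. Thus $\p^*$ is a limiting BE. Along $p_1=p_2=u$, however, the derivative of $\Phi_\zero$ is $-6(2u-1)^2/(15-12u)$. So a mixed limiting BE need not be a local maximiser of $\Phi_\zero$.
\end{example}

\section{The Number of Behavioural Equilibria}\label{number}

This section asks whether $\mathcal L$ describes all of $\mathcal B(\T)$ at low noise. Let $I$ be the set of mixing agents of a profile $\p$. Call $\p$ a \emph{candidate} if it is stationary and $M_I(\p)$ is positive semidefinite. A candidate is \emph{nondegenerate} if $M_I(\p)$ is positive definite and only mixing agents are tied. The matrix conditions are vacuous when $I$ is empty. The game is \emph{regular} if every candidate is nondegenerate.

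\begin{theorem}\label{count}
(1) In a regular game, $\mathcal L$ is finite and equals the set of candidates. For all sufficiently small $\T$ we have $|\mathcal B(\T)|=|\mathcal L|$, and almost every trajectory converges to a BE. Moreover, $\mathcal B(\T)\to\mathcal L$ in Hausdorff distance as $\T\to\zero$.\\
(2) For every $G$ and $\pmb\eta$, the game is regular for almost all payoffs. If $wz\ge xy$, it is regular whenever none of the numbers $d_i\theta_i(0)$, $d_i\theta_i(1)$ is an integer.\\
(3) If $wz>xy$ and all $\eta_i<1$, the statements about $\mathcal B(\T)$ and trajectories in (1) hold without regularity, provided the ratios $T_i/T_j$ stay bounded.
\end{theorem}

See the Appendix for the proof. The theorem allows the two payoff regimes to be compared in size. Let $\mu_2$ be the second largest eigenvalue of the matrix $P=(G_{ij}/d_i)$.

\begin{proposition}\label{size}
Suppose that all agents have the same $\eta<1$, with threshold function $\theta$.\\
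(1) If $wz<xy$ and $\mu_2<\gamma:=\min_{[0,1]}\theta'$, there are exactly two BE for all sufficiently small $\T$.\\
(2) If $wz>xy$, let $\Delta=\min\{\theta(0)-r,\,r-\theta(1)\}>0$. If every degree is at least $\ln(2n)/(2\Delta^2)$, there are at least $\frac12\max\{r,1-r\}^{-n}$ BE for all sufficiently small $\T$.
\end{proposition}

\begin{proof}
(1) Let $\p$ be stationary. If $p_i>p_j$, then $m_i\ge\theta(p_i)$ and $m_j\le\theta(p_j)$. Hence $(m_i-m_j)(p_i-p_j)\ge\gamma(p_i-p_j)^2$ for all $i,j$. Average this over $i$ and $j$, drawn independently with probabilities proportional to degree. As $P$ is self-adjoint for these weights,
\[
\gamma\operatorname{Var}(\p)\le\operatorname{Cov}(\p,P\p)\le\mu_2\operatorname{Var}(\p).
\]
So $\p=u\one$ for some $u$. If $0<u<1$, then $u$ is a root of $b_i(t)(t-\theta(t))$. This polynomial has degree at most two, is negative at $0$ and is positive at $1$. Its derivative at $u$ is therefore positive, so $\theta'(u)<1$ and $\one^\top M_N(\p)\one<0$. The only candidates are thus $\zero$ and $\one$, and both are nondegenerate by Lemma \ref{basic}(1). Apply Theorem \ref{count}.

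(2) Let the agents choose $D$ independently with probability $r$. By Hoeffding's inequality, agent $i$ violates her condition in Corollary \ref{cor}(1) with probability at most $e^{-2d_i\Delta^2}\le1/(2n)$. The random profile lies in $\mathcal L$ with probability at least $\frac12$, and no profile has probability above $\max\{r,1-r\}^n$. For small $\T$, distinct elements of $\mathcal L$ have distinct BE near them.
\end{proof}

Large complete networks, for instance, satisfy the network condition in each part.

\section{Concluding Remarks}\label{end}

The low-noise outcomes of EWA learning in a network coordination game can be read from the agents' threshold functions. Flat or falling thresholds allow only pure outcomes with strict inequalities. Rising thresholds allow groups of tied agents to persist, and Theorem \ref{main} says exactly when they do.

Two questions remain open. In a game that is not regular, a particular path of noise levels may have limit points outside $\mathcal L$, and I have settled this only in the case covered by Theorem \ref{count}(3). Also, the results concern the deterministic model. I have not studied how long the mixed outcomes survive when actions are sampled.

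\section{Appendix}

Let $Z(\T)$ be the set of fixed points at which $A_\T$ is positive semidefinite.

\begin{proof}[Proof of Proposition \ref{pot}]
\emph{Step 1: convergence.} By (\ref{ewa}), $|\dot q_i+\psi_iq_i|$ is bounded by a constant. So each forward trajectory lies in a compact subset of $(0,1)^n$, and the set of fixed points is compact. By (\ref{dyn}),
\begin{equation}\label{grad}
\dot p_i=\lambda_ip_i(1-p_i)b_i(p_i)\,\partial_i\Phi_\T(\p),
\end{equation}
so $\frac{d}{dt}\Phi_\T\ge c\|\nabla\Phi_\T\|\,\|\dot\p\|$ along a trajectory. Let $\bar\p$ be an accumulation point of the trajectory. Then $V(t)=\Phi_\T(\bar\p)-\Phi_\T(\p(t))$ decreases to zero, and it is positive unless the trajectory is constant.

The inequality of \citet{loj} for analytic functions gives $\kappa\in(0,1)$ and a ball around $\bar\p$ on which $\|\nabla\Phi_\T\|\ge c|\Phi_\T-\Phi_\T(\bar\p)|^{1-\kappa}$. In this ball, $-\frac{d}{dt}V^\kappa\ge c\|\dot\p\|$. Start at a time when $\p(t)$ is close enough to $\bar\p$ and $V(t)$ is small enough. From then on the trajectory cannot leave the ball, and it has finite length. So it converges to $\bar\p$, which must be a fixed point.

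\emph{Step 2: points of $Z(\T)$ are isolated fixed points.} The points of $Z(\T)$ that are not isolated among the fixed points form a compact set. Suppose it is nonempty, and let $\bar\p$ maximise $\sum_ip_i$ on it. By the inverse function theorem $A_\T(\bar\p)$ is singular. So its Perron vector $\vv$ spans its kernel, and its proper principal submatrices are positive definite.

Near $\bar\p$, the equations $\partial_i\Phi_\T=0$ for $i\ge2$ therefore define an analytic curve $\p(s)$, with $p_1(s)=\bar p_1+s$ and $\p'(0)=\vv/v_1$. The analytic function $\partial_1\Phi_\T(\p(s))$ has zeros accumulating at $s=0$, so it vanishes identically. The curve thus consists of fixed points, and $A_\T(\p(s))\p'(s)=\zero$. For small $s$ the vector $\p'(s)$ is positive, so zero is the smallest eigenvalue and $\p(s)\in Z(\T)$. Taking $s>0$ contradicts the choice of $\bar\p$. Hence the compact set $Z(\T)$ consists of isolated fixed points and is finite.

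\emph{Step 3: stability.} Since $h_i$ tends to $-\infty$ at $0$ and to $+\infty$ at $1$, a local maximiser of $\Phi_\T$ is interior, and so lies in $Z(\T)$. It is strict, because nearby points with the same value would be fixed points too. As $\Phi_\T$ never decreases along trajectories, it is Lyapunov stable. By Steps 1 and 2 it attracts all nearby trajectories. Conversely, trajectories starting near a BE converge to it while $\Phi_\T$ weakly rises, so a BE is a local maximiser. A global maximiser exists, so $\mathcal B$ is nonempty.
\end{proof}

\begin{lemma}\label{cand}
If $\T^k\to\zero$, $\p^k\in Z(\T^k)$ and $\p^k\to\p^*$, then $\p^*$ is a candidate.
\end{lemma}

\begin{proof}
We have $g_i(\p^k)=T_i^kh_i(p_i^k)$. The sequence $h_i(p_i^k)$ is bounded below if $p_i^*>0$ and above if $p_i^*<1$, so $\p^*$ is stationary. The principal submatrix of $A_{\T^k}(\p^k)$ on the mixing agents $I$ of $\p^*$ converges to $M_I(\p^*)$.
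\end{proof}

\begin{lemma}\label{affine}
Let $S$ be a connected set of agents tied at $\p^*$, with $\nu(S)=0$ and with $\theta_i$ affine for all $i\in S$. Then $S$ has an outside neighbour $j$ with $p_j^*<1$.
\end{lemma}

\begin{proof}
Suppose not, and let $u_i=1-p_i^*$ on $S$. For $i\in S$,
\[
(G_S\uu)_i=d_i\big(1-\theta_i(p_i^*)\big)=d_i\big(1-\theta_i(1)\big)+d_i\theta_i'u_i .
\]
Since $\theta_i(1)<1$, every entry of $M_S(\p^*)\uu$ is negative. But this vector is orthogonal to the Perron vector, because $\nu(S)=0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $M_S=M_S(\p^*)$ and
\[
\rho_i(t)=d_i\big[\theta_i(p_i^*+t)-\theta_i(p_i^*)-\theta_i'(p_i^*)t\big].
\]
Then $\rho_i(t)=O(t^2)$, and for $t\ne0$ it has the sign of $\theta_i''$.

\medskip\noindent\emph{Sufficiency.} Suppose that $\p^*$ is stationary and all its blocks are firm or sheltered.

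\emph{Step 1: sheltered blocks.} We have $\p^*\ne\frac12\one$. Otherwise $N$ would be a block with $\one^\top M_N\one=\sum_id_i(\theta_i'(\frac12)-1)<0$.

The members of a sheltered upward block are mixing. Its outside neighbours are not, since a mixing neighbour would belong to the block. So the block is a component of the set of mixing agents, and all its outside neighbours are at $1$. Likewise, a sheltered downward block is such a component with all outside neighbours at $0$. If blocks of the two kinds met, they would coincide and have no outside neighbours, giving $\p^*=\frac12\one$. Hence the union $U^+$ of the sheltered upward blocks is disjoint from the union $U^-$ of the sheltered downward blocks.

\emph{Step 2: a constrained maximum.} Let $R$ be the set of $\p\in[0,1]^n$ with $\|\p-\p^*\|_\infty\le\delta$, with $p_i\le p_i^*$ on $U^+$, and with $p_i\ge p_i^*$ on $U^-$. I claim that for small $\delta$, the only maximiser of $\Phi_\zero$ on $R$ is $\p^*$.

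Write $\p=\p^*+\uu-\uu'$, where $\uu,\uu'\ge\zero$ have disjoint supports, and let $F=\Phi_\zero-\Phi_\zero(\p^*)$. Then
\[
F(\p)=F(\p^*+\uu)+F(\p^*-\uu')-\uu^\top G\uu' .
\]
The last term contributes at most zero. By symmetry it suffices to show $F(\p^*+\uu)<0$ for $\uu\ne\zero$. We have
\[
F(\p^*+\uu)=\sum_ig_i(\p^*)u_i-\tfrac12\uu^\top M_N\uu-\sum_i\int_0^{u_i}\rho_i .
\]
Let $J$ be the set of agents with $p_i^*<1$ who are not tied, so that $g_i(\p^*)<0$ on $J$. For small $\delta$, the terms involving a coordinate in $J$ sum to at most $-c\sum_{i\in J}u_i$. Distinct upward blocks are not linked, and $\uu$ vanishes on the sheltered ones. So the remaining terms are a sum, over firm upward blocks $K$, of
\[
-\tfrac12\uu_K^\top M_K\uu_K-\sum_{i\in K}\int_0^{u_i}\rho_i .
\]
Let $\uu_K\ne\zero$. If $\nu(K)>0$, this expression is negative for small $\delta$. If $\nu(K)=0$, all the $\theta_i$ are convex by Lemma \ref{basic}(3), so both parts are nonpositive. The first vanishes only when $\uu_K$ is a positive multiple of the Perron vector, and then strict convexity of some $\theta_i$ makes the second negative. This proves the claim.

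\emph{Step 3: the added constraints do not bind.} Let $\p$ maximise $\Phi_\T$ on $R$. By Step 2 and uniform convergence, $\p\to\p^*$ as $\T\to\zero$. So the constraints involving $\delta$ are slack for small $\T$. The set $R$ is a product of intervals of positive length, and the behaviour of $h_i$ at $0$ and $1$ gives $\p\in(0,1)^n$.

Suppose that $p_i=p_i^*$ for some $i$ in a sheltered upward block $K$. Optimality and $g_i(\p^*)=0$ give
\[
0\le\partial_i\Phi_\T(\p)=\sum_jG_{ij}(p_j-p_j^*)-T_ih_i(p_i^*).
\]
Here $h_i(p_i^*)\ge0$, neighbours in $K$ have $p_j\le p_j^*$, and outside neighbours have $p_j<1=p_j^*$. It follows that $p_i^*=\frac12$, and that every neighbour $j$ of $i$ lies in $K$ and has $p_j=p_j^*$. Repeating the argument along the connected network gives $\p^*=\frac12\one$, contrary to Step 1. By symmetry the constraints on $U^-$ are slack too. So $\p$ is a local maximiser on $[0,1]^n$, hence a BE, and $\p^*\in\mathcal L$.

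\medskip\noindent\emph{Necessity.} Let $\p^*\in\mathcal L$. It is stationary by Lemma \ref{cand}. By symmetry it suffices to treat upward blocks.

\emph{Step 4: noise that pushes only upwards.} Let $L=\{i:p_i^*<\frac12\}$. Set $T_i=\tau$ on $L$ and $T_i=\varepsilon$ elsewhere, and choose a BE nearest to $\p^*$. For fixed $\tau$, let $\p=\p(\tau)$ be an accumulation point of these BE as $\varepsilon\to0$. Since $\p^*\in\mathcal L$, we have $\p(\tau)\to\p^*$ as $\tau\to0$. From now on $\tau$ is small.

For $i\in L$, the equation $g_i=\tau h_i(p_i)$ keeps $p_i$ away from $0$ as $\varepsilon\to0$. For $i\notin L$, $p_i$ is close to $p_i^*\ge\frac12$. So all coordinates of $\p$ are positive. Passing to the limit in the fixed point equations gives
\begin{equation}\label{foc}
g_i(\p)=\tau h_i(p_i)\le-c\tau\quad(i\in L),\qquad g_i(\p)=0\quad(i\notin L,\ p_i<1).
\end{equation}
Let $W=\{i:p_i^*>0,\ p_i<1\}$. For $i\in W$, put $E_i=\tau h_i'(p_i)$ if $i\in L$ and $E_i=0$ otherwise. Then $E_i=O(\tau)$. Passing to the limit in the second-order condition gives
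\begin{equation}\label{soc}
M_S(\p)+\diag(E_i)_{i\in S}\ \text{ is positive semidefinite for every nonempty }S\subseteq W.
\end{equation}
There are finitely many sets $S$, and $M_S(\p)\to M_S$ as $\tau\to0$. So for small $\tau$,
\begin{equation}\label{nu}
\nu(S)\ge0\ \text{ for every nonempty }S\subseteq W.
\end{equation}

\emph{Step 5: $\p\ge\p^*$.} Suppose not, and let $S$ be a component of $\{i:p_i<p_i^*\}$. Then $S\subseteq W$. For $i\in S$ put $u_i=p_i^*-p_i>0$ and
\[
k_i=g_i(\p^*)+\big(-g_i(\p)\big)+\sum_{j\notin S}G_{ij}(p_j-p_j^*).
\]
All terms are nonnegative, by stationarity, (\ref{foc}) and the choice of $S$. Also $k_i\ge c\tau$ if $i\in L$. The definition of $g_i$ gives
\begin{equation}\label{key}
d_i\big(\theta_i(p_i^*)-\theta_i(p_i)\big)-(G_S\uu)_i=-k_i\qquad(i\in S).
\end{equation}

Suppose first that some $\theta_i$ with $i\in S$ is strictly convex. Then all are convex, and (\ref{key}) gives $(M_S(\p)\uu)_i\le-k_i$, strictly for at least one $i$. Therefore
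\[
\uu^\top\big(M_S(\p)+\diag(E_i)\big)\uu<\sum_{i\in S}u_i(E_iu_i-k_i)\le0,
\]
because $E_i=0$ outside $L$ and $E_iu_i=o(\tau)$ on $L$. This contradicts (\ref{soc}).

Otherwise every $\theta_i$ with $i\in S$ is affine or strictly concave. Multiplying (\ref{key}) by the Perron vector $\vv$ of $M_S$ gives
\[
\nu(S)\,\vv^\top\uu+\sum_{i\in S}v_ik_i=\sum_{i\in S}v_i\rho_i(-u_i).
\]
The left side is nonnegative by (\ref{nu}), and the right side is nonpositive. So $\nu(S)=0$, and on $S$ all $k_i$ vanish and all $\theta_i$ are affine. In particular, the members of $S$ are tied, and $p_j=p_j^*$ for every outside neighbour $j$. Lemma \ref{affine} provides an outside neighbour with $p_j^*<1$. As $p_j^*=p_j>0$, we have $j\in W$. But $S\cup\{j\}$ is connected, so $\nu(S\cup\{j\})<\nu(S)=0$. This contradicts (\ref{nu}).

\emph{Step 6: the test.} Let $K$ be an upward block, and now put $\uu=\p-\p^*\ge\zero$. For $i\in K$ we have $p_i<1$ and $g_i(\p^*)=0$, so by (\ref{foc}),
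\begin{equation}\label{up}
(M_K\uu_K)_i+\rho_i(u_i)=-g_i(\p)+\sum_{j\notin K}G_{ij}u_j\ge0 .
\end{equation}
Suppose that $L$ contains a member or an outside neighbour of $K$. Then (\ref{up}) is strict for some $i$. For a member this follows from (\ref{foc}). An outside neighbour $j\in L$ is not mixing, so $p_j^*=0$ and $u_j=p_j>0$. With $\vv$ the Perron vector of $M_K$, we get
\[
\nu(K)\,\vv^\top\uu_K+\sum_{i\in K}v_i\rho_i(u_i)>0 .
\]
Since $\rho_i(u_i)=O(u_i^2)$ and $\uu\to\zero$, this rules out $\nu(K)<0$. If $\nu(K)=0$, it forces some $\theta_i$ with $i\in K$ to be strictly convex. So $K$ is firm.

In the remaining case, $p_j^*\ge\frac12$ for all members and outside neighbours of $K$. Then $K\subseteq W$, so $\nu(K)\ge0$ by (\ref{nu}), and $K$ is firm or sheltered.

\medskip\noindent\emph{Pure profiles.} A pure profile has no sheltered blocks. If it lies in $\mathcal L$, then $U^+$ and $U^-$ are empty, and Step 2 shows that it is a strict local maximiser of $\Phi_\zero$. Conversely, the maximisers of $\Phi_\T$ on a small closed neighbourhood of a strict local maximiser converge to it as $\T\to\zero$. They are eventually BE by Proposition \ref{pot}.
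\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
I first show that a tied agent $i$ in a limiting BE has $\theta_i'>0$. She belongs to a block $K$, and $M_K$ is positive semidefinite, so $\theta_i'\ge0$. If $\theta_i'=0$, then $\theta_i\equiv r$ and row $i$ of $M_K$ vanishes. So $K=\{i\}$ and $K$ is not firm. It is then sheltered, so all neighbours of $i$ play the same pure action. This contradicts $m_i=r\in(0,1)$. I also use the derivatives computed by Guo:
\[
\frac{\partial\theta_i(1)}{\partial\eta_i}=\frac{wz-xy}{b_i(1)^2},\qquad\frac{\partial\theta_i(0)}{\partial\eta_i}=-\frac{wz-xy}{b_i(0)^2}.
\]

(1) Here $\theta_i'\le0$ for all $i$. So the limiting BE are the stationary profiles with no tied agent, which is the stated condition. If $wz\ge xy$, the inequalities weakly tighten as $\pmb\eta$ rises. At $\pmb\eta=\one$ they define the strict NE.

(2) Here $\theta_i'\ge0$. An agent at $1$ has $m_i\ge\theta_i(1)\ge r$. If the first inequality is an equality, she is tied, and the second is strict. So she plays a strict best response, and by symmetry so does an agent at $0$. A mixing agent has $m_i=\theta_i(p_i^*)$ with $\theta_i$ strictly increasing, so she is indifferent exactly when $p_i^*=\frac12$.

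Finally, take a pure limiting BE and raise $\pmb\eta$. Each agent whose weight rises now satisfies her inequality strictly, and the other agents are unaffected. Each new block is either an old block with unchanged threshold functions, or a proper subset of an old block, in which case $\nu>0$. So all blocks remain firm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
(1) The blocks of a nondegenerate candidate are the components of $I$, and they have $\nu>0$. By Theorem \ref{main} and Lemma \ref{cand}, $\mathcal L$ is therefore the set of candidates. This set is closed, since an agent who mixes in the limit of a sequence of profiles eventually mixes along it. A stationary profile near a nondegenerate candidate agrees with it outside $I$, where $g_i\ne0$, and then on $I$ by the inverse function theorem. So $\mathcal L$ is finite.

Fix a nondegenerate candidate $\p^*$ and a small $\delta$. At a fixed point within $\delta$ of $\p^*$, each $i\notin I$ has $T_i|h_i(p_i)|=|g_i(\p)|\ge c$. All such fixed points therefore lie in the convex set
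\[
\big\{\p\in(0,1)^n:\ |p_i-p_i^*|\le\delta\ \ (i\in I),\quad|p_i-p_i^*|\le e^{-c/T_i}\ \ (i\notin I)\big\}.
\]
On this set the submatrix of $A_\T$ on $I$ is uniformly positive definite, and the off-diagonal entries of $A_\T$ are constant. By Lemma \ref{basic}(4), the diagonal entries outside $I$ tend to infinity uniformly as $\T\to\zero$. So for small $\T$, $\Phi_\T$ is strictly concave on the set and has at most one critical point there. Since $\p^*\in\mathcal L$, there is exactly one, and it is a BE. By Lemma \ref{cand}, $Z(\T)$ has no other points for small $\T$. This gives $Z(\T)=\mathcal B(\T)$, the count, and the Hausdorff convergence.

At a fixed point outside $Z(\T)$, the Jacobian of (\ref{grad}) is $-QA_\T$ with $Q$ positive diagonal. It is similar to $-Q^{1/2}A_\T Q^{1/2}$, so it has a positive eigenvalue. For a $C^1$ map of $\mathbb R^n$ with everywhere invertible derivative, the points whose iterates converge to some fixed point with an eigenvalue of modulus above one form a null set \citep{lee}. Apply this to the time-one map of (\ref{ewa}). Since every trajectory converges, almost every trajectory converges to a BE.

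(2) Fix any payoffs, and consider $(w+t,x+t,y-t,z-t)$ for those $t$ that satisfy Assumption \ref{a1}. This leaves $b_i$ unchanged and adds $tf_i(p_i)$ to $g_i$, where $f_i=d_i(1+\eta_i)/b_i>0$. I claim that only finitely many $t$ give a game that is not regular.

The pairs $(t,\p)$ such that $\p$ is a degenerate candidate form a semialgebraic set. I use four standard facts \citep{dries}: projections of semialgebraic sets are semialgebraic; an infinite semialgebraic subset of $\mathbb R$ contains an interval; a semialgebraic family of nonempty sets has a semialgebraic selection; and a semialgebraic function of one variable is piecewise $C^1$. If the claim failed, these would give a $C^1$ curve $\p(t)$ of degenerate candidates on an interval. After shrinking the interval, the sets of agents at $0$, agents at $1$ and tied agents are constant.

Differentiating $g_i=0$ for $i\in I$ gives $M_I\p_I'=\mathbf f_I$, where $M_I$ refers to the game with parameter $t$. On a component $K$ of $I$ with Perron vector $\vv$, this yields $\nu(K)\vv^\top\p_K'=\vv^\top\mathbf f_K>0$, so $\nu(K)\ne0$. Thus $M_I$ is positive definite, its inverse is nonnegative, and $\p'\ge\zero$. For $i\notin I$, the derivative of $g_i$ along the curve is $(G\p')_i+f_i>0$, so $i$ cannot be tied throughout the interval. Hence $\p(t)$ is nondegenerate, a contradiction. The payoffs that are not regular form a semialgebraic set, and it is null by the claim and Fubini's theorem.

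If $wz\ge xy$, the diagonal of $M_I$ is nonpositive, so $M_I=0$ at a candidate. A mixing agent then has constant $\theta_i$ and no mixing neighbour, which makes $d_i\theta_i(0)=(G\p)_i$ an integer. Under the stated condition every candidate is therefore pure, and no agent in it is tied.

(3) Let $\p\in Z(\T)$, and let $\mathbf s$ be a nearest pure profile. The diagonal of $A_\T$ gives $T_ih_i'(p_i)\ge-d_i\theta_i'(p_i)\ge c$. By Lemma \ref{basic}(4), $|p_i-s_i|=O(T_i)$. So for small $\T$, the number $g_i(\p)=T_ih_i(p_i)$ has the sign of $s_i-\frac12$ and absolute value at least $cT_i\ln(1/T_i)$. As the ratios are bounded, $g_i(\p)-g_i(\mathbf s)=O(T_i)$, so $g_i(\mathbf s)$ has the same strict sign. Every point of $Z(\T)$ is thus within $O(\max_iT_i)$ of a pure nondegenerate candidate. These candidates make up $\mathcal L$ by Corollary \ref{cor}(1), and the last two paragraphs of the proof of (1) apply.
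\end{proof}

\end{document}
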